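# Causal Bandits with Sampled Marginals: The Minimax Regret, a Sublinear Sample Threshold, and the Limits of Plug-in Estimates

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal bandit algorithms beat the $\sqrt{KT}$ regret of a $K$-armed bandit by using the marginal distribution of a post-action context under each action. These marginals are usually assumed known, whereas a practitioner has only samples from them. We determine the minimax regret, up to logarithmic factors, for every allocation of samples among the actions. If there are $S$ contexts and the marginals have rank at most $d$, the regret is that of an unstructured bandit with $d+u$ arms, where $u$ is the largest number of actions that together have at most
$$B=T+\min\{S,\ (dS^2T^2)^{1/3}\}$$
samples. Hence $B/d$ samples per action recover the known-marginal rate $\sqrt{dT}$, for which existing bounds require $ST$. The threshold is sublinear in $S$, so causal structure can be fully exploited even when no nontrivial estimate of the marginals exists. If only the capacity of the marginals is bounded, the threshold is $T+S$. One polynomial-time algorithm attains both rates without knowing the rank or the capacity. We also extend the Pareto frontier of Liu, Attias and Roy (2024) to sampled marginals, and show that the $\sqrt d$ factor in their bound for approximate marginals is unavoidable, even for algorithms that use the observed contexts.

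## 1 Introduction

An intervention often affects a reward only through an observable intermediate outcome. When it does, an experiment with one intervention is informative about others. Causal bandits formalize this idea (Lattimore et al., 2016). After each action the learner sees a *post-action context*, and the environment is *conditionally benign* if the law of the reward given the context does not depend on the action (Bilodeau et al., 2022).

Suppose the learner knows the *marginals*, meaning the law of the context under each action. With $K$ actions, $S$ contexts and $T$ rounds, the regret then falls from $\sqrt{KT}$ to $\tilde O(\sqrt{ST})$ (Lu et al., 2020). Liu et al. (2024) improved this to $\tilde O(\sqrt{dT})$, where $d$ is the rank of the marginals. They also showed that a learner with no information about the marginals suffers regret of order $\sqrt{KT}$. The whole improvement therefore rests on prior knowledge of the marginals.

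In practice this knowledge comes from historical records or simulation, which supply finitely many contexts and no rewards. The available guarantees pass through an estimate with $\ell_1$ error $\varepsilon$. They are $\tilde O(\sqrt{ST}+\varepsilon T)$ (Bilodeau et al., 2022) and $\tilde O(\sqrt{dT}+\varepsilon\sqrt d\,T)$ (Liu et al., 2024). With $n$ samples per action, $\varepsilon$ is about $\sqrt{S/n}$. Both bounds are then vacuous for $n\le S$, and the second reaches $\sqrt{dT}$ only at $n\approx ST$. This leaves a basic question open:

> *How much data about the marginals does a learner need in order to exploit causal structure, and what is the optimal regret for a given amount?*

We answer this question for all sample sizes, with upper and lower bounds that match up to a power of $\log(KT)$.

- In Section 3, we determine the minimax regret for marginals of bounded rank and for marginals of bounded capacity (Table 1). The two classes have the same rate when the marginals are known, but need different amounts of data. Our algorithm never needs an accurate estimate of any marginal.
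- In Section 4, we deduce the Pareto frontier between benign and arbitrary environments when the marginals are sampled.
- In Section 5, we show that the term $\varepsilon\sqrt d\,T$ is necessary for every algorithm that receives only an $\varepsilon$-accurate estimate. Better use of such an estimate therefore cannot replace direct use of the samples.

| Assumption and method | Regret with $n$ samples per action | $n$ that yields $\sqrt{dT}$ |
|---|---|---|
| Rank $\le d$, plug-in bound of Liu et al. | $\sqrt{dT}+T\sqrt{dS/n}$ | $ST$ |
| Capacity $\le d$, minimax | $\sqrt{dT}+\sqrt{T(T+S)/n}$ | $(T+S)/d$ |
| Rank $\le d$, $S\le dT^2$, minimax | $\sqrt{dT}+\sqrt{T(T+S)/n}$ | $(T+S)/d$ |
| Rank $\le d$, $S\ge dT^2$, minimax | $\sqrt{dT}+d^{1/6}S^{1/3}T^{5/6}/\sqrt n$ | $(ST/d)^{2/3}$ |

*Table 1. Rates up to logarithmic factors. The minimax rates are capped at $\min\{T,\sqrt{KT}\}$.*

### 1.1 Related Work

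**Causal bandits and mediator feedback.** Known marginals are assumed by Lattimore et al. (2016), Lu et al. (2020) and the recent best-of-both-worlds analysis of Drazkowski et al. (2026). The same model is studied under the name of mediator feedback. There, Eldowa et al. (2024) bound the regret by the $\chi^2$-capacity of the known marginals, refining McMahan and Streeter (2009).

**Unknown marginals.** The closest results are the two $\ell_1$ bounds above and the zero-information lower bound of Liu et al. (2024). Yabe et al. (2018) learn the marginals within a known causal graph, and Abouei et al. (2026) study best-arm identification with unknown marginals. We know of no earlier minimax characterization in terms of reward-free sample sizes.

**Distribution testing.** Testing whether two distributions on $S$ points are equal or $\varepsilon$-far takes $\Theta(S^{2/3}\varepsilon^{-4/3}+\sqrt S\varepsilon^{-2})$ samples (Batu et al., 2013; Chan et al., 2014). We borrow three ideas from this literature: collision statistics, the flattening device of Diakonikolas and Kane (2016), and the use of heavy elements to mask light ones in lower bounds. Levi et al. (2013) test collections of distributions, and Gerber and Polyanskiy (2024) trade simulated against real samples in hypothesis testing. Our problem differs in that unknown linear relations among the marginals must be found and certified for every action, while rewards are collected adaptively.

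## 2 Problem Setup

The action set $\mathcal A$ has $K$ elements and the context set $\mathcal Z$ has $S$ elements. An environment $\nu$ assigns to each action a distribution $\nu_a$ on $\mathcal Z\times[0,1]$. In each of $T\ge2$ rounds, the learner chooses $A_t$ and observes an independent draw $(Z_t,Y_t)\sim\nu_{A_t}$. Let $q_a$ be the law of $Z$ under $\nu_a$, let $v_a$ be the mean of $Y$, and define
$$\mathrm{Reg}(T)=\sum_{t=1}^T\Big(\max_a v_a-v_{A_t}\Big).$$
The letters $c,C$ denote positive universal constants, and $\tilde O$ hides powers of $\log(KT)$ only. Ratios $0/0$ are read as zero.

**Conditionally benign environments.** We call $\nu$ *conditionally benign* if the law of $Y$ given $Z$ is the same for all actions. In that case $v_a=\sum_zq_a(z)\mu(z)$, where $\mu(z)=\mathbb E[Y\mid Z=z]$.

**Rank and capacity.** Define
$$d_\nu=\dim\operatorname{span}\{q_a:a\in\mathcal A\},\qquad \kappa_\nu=\sup_{p\in\mathcal P(\mathcal A)}\sum_z\frac{\sum_ap_aq_a(z)^2}{\sum_ap_aq_a(z)}.$$
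The capacity $\kappa_\nu$ is one plus the quantity of Eldowa et al. (2024), and $\kappa_\nu\le d_\nu$ (Lemma A.1). Let $\mathcal E_{\rm rank}(d)$ and $\mathcal E_{\rm cap}(d)$ be the classes of conditionally benign environments with $d_\nu\le d$ and with $\kappa_\nu\le d$, respectively.

### 2.1 Offline Samples

Before the first round, the learner receives $n_a\ge0$ independent samples from $q_a$ for each action $a$. They carry no rewards and cost no regret. The sizes $n_a$ are arbitrary and fixed in advance. An algorithm may randomize and may use $\mathcal A,\mathcal Z,T$ and the samples. It has no other information about $\nu$.

## 3 The Minimax Regret

The sample sizes enter the regret through a single function.

**Definition 3.1.** For $B>0$, let
$$u(B)=\max\Big\{|U|:\ U\subseteq\mathcal A,\ \sum_{a\in U}n_a\le B\Big\}.$$
The *sample thresholds* of the two classes are
$$B_{\rm rank}=T+\min\{S,(dS^2T^2)^{1/3}\},\qquad B_{\rm cap}=T+S.$$
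For $\star\in\{\mathrm{rank},\mathrm{cap}\}$, the *effective number of actions* is $k_\star=d+u(B_\star)$.

**Theorem 3.2.** *For all integers $3\le d\le\min\{K,S\}$, all $T$ and $(n_a)$, and $\star\in\{\mathrm{rank},\mathrm{cap}\}$:*

1. *Upper bound: Algorithm 1, which is given neither $d$ nor $\star$, satisfies*
$$\sup_{\nu\in\mathcal E_\star(d)}\mathbb E[\mathrm{Reg}(T)]\le C\sqrt{T\min\{k_\star,T\}}\ \log^7(KT).$$
2. *Lower bound: Every algorithm satisfies*
$$\sup_{\nu\in\mathcal E_\star(d)}\mathbb E[\mathrm{Reg}(T)]\ge c\sqrt{T\min\{k_\star,T\}}.$$

If the total number of samples is at most $B_\star$, then $u(B_\star)=K$, and causal structure does not improve the minimax rate. Equal sample sizes give $u(B)=\min\{K,\lfloor B/n\rfloor\}$, which yields Table 1.

**Corollary 3.3.** *If $n_a=n\ge1$ for all $a$, the minimax regret over $\mathcal E_\star(d)$ is*
$$\tilde\Theta\Big(\min\Big\{T,\ \sqrt{KT},\ \sqrt{dT}+\sqrt{TB_\star/n}\Big\}\Big).$$

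**Remark 3.4.** Fix $K,d,T$ and let $S\to\infty$. Regret $\tilde O(\sqrt{dT})$ on $\mathcal E_{\rm rank}(d)$ then needs only $N_0=O(S^{2/3})$ samples in total. With so few samples, every estimate of the marginals has worst-case $\ell_1$ error $2-o(1)$, the largest possible. To see this, let all marginals be uniform on one random set of size $M=\lceil\sqrt{N_0S}\rceil$. The observed contexts carry mass at most $N_0/M$. Each unobserved context lies in the set with conditional probability at most $M/S$. Any estimated distribution $\tilde q_a$ therefore has $\mathbb E\sum_z\min\{\tilde q_a(z),q_a(z)\}\le N_0/M+M/S\to0$.

### 3.1 Upper Bounds

We use three estimators. Each takes a set $U$ of $m$ actions, a budget of $t$ rounds, blocks of $n$ offline samples per action, and a level $\delta\in(0,1)$. Each returns an interval $\hat v_a\pm W_a$ for every $a\in U$. The intervals must be valid for *each* action, but need only be short *on average* over $U$. Actions with long intervals are deferred to a later step.

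**The direct estimator.** Play $t$ independent uniform actions from $U$. Set
$$\hat v^{\rm dir}_a=\frac mt\sum_{i\le t}\mathbb I\{A_i=a\}Y_i,\qquad W_a=\sqrt{m/(t\delta)}.$$
By Chebyshev's inequality, this interval misses $v_a$ with probability at most $\delta$.

**The matching estimator.** Importance weights computed from offline samples alone can be badly biased when most contexts are rare. We avoid this by letting the online samples take part in computing their own weights, as in two-phase survey sampling (Neyman, 1938; Horvitz and Thompson, 1952).

Form a table with cells $U\times[n]$, and draw cells $I_1,\dots,I_t$ independently and uniformly. Fill each distinct selected cell by playing the action of its row. Fill every other cell with an offline sample of that action. Let $M_{az}$ count the occurrences of $z$ in row $a$, and let $M_z=\sum_{a\in U}M_{az}$. Set
$$\hat v_a=\frac mt\sum_{i\le t}\frac{M_{aZ_{I_i}}}{M_{Z_{I_i}}}Y_{I_i},\qquad V_a=\frac mn\sum_z\frac{M_{az}^2}{M_z},\qquad W_a=\sqrt{\frac{V_a}{t\delta}}+\frac1{\sqrt{n\delta}}.$$

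**Proposition 3.5.** *In every conditionally benign environment, each matching interval misses $v_a$ with probability at most $2\delta$, and*
$$\mathbb E\,\frac1m\sum_{a\in U}W_a^2\le\frac2\delta\Big(\frac{\kappa_\nu+S/n}{t}+\frac1n\Big).$$

**The spectral estimator.** When $S$ is very large, online contexts rarely match offline ones. We then ignore the online contexts, as in the linear reduction of Liu et al. (2024), and learn the linear relations among actions from collisions between offline samples.

The estimator takes a trial rank $r\le m$ and five blocks, with empirical marginals $\hat q^0_a,\dots,\hat q^4_a$. For $x\in\mathbb R^U$, write $q_x=\sum_bx_bq_b$, and define $\hat q_x^i$ in the same way.

1. *Flatten.* Put $N=\min\{nm,S\}$ and $\omega_z=\big(1+\frac Nm\sum_{a\in U}\hat q^0_a(z)\big)^{-1}$.
2. *Project.* Let $\hat G$ be the symmetric part of the matrix $\big(\sum_z\omega_z\hat q^1_a(z)\hat q^2_b(z)\big)_{a,b\in U}$. Let $P$ be the orthogonal projection onto its $r$ leading eigenvectors. Set $\hat v=P\hat v^{\rm dir}$.
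3. *Certify.* For each $a$, put $x=(I-P)e_a$ and $y=(x_b^2)_b$. Compute
$$\hat\Phi_a=\sum_z\omega_z\hat q^3_x(z)\hat q^4_x(z),\qquad \hat\Psi_a=\sum_z\omega_z^2\hat q^3_y(z)\hat q^4_y(z),$$
$$\bar\Phi_a=2|\hat\Phi_a|+\frac4{n\delta}\Big(\sqrt{2\hat\Psi_a}+\frac4{n\delta}\Big),\qquad W_a=\sqrt{\frac{mP_{aa}}{t\delta}}+\sqrt{2S\bar\Phi_a}.$$

The statistic $\hat\Phi_a$ measures how badly the learned relation fails for action $a$, and $\hat\Psi_a$ measures the noise in $\hat\Phi_a$. Both are needed because the optimal action may be an outlier.

**Proposition 3.6.** *In every conditionally benign environment and for every $r\le m$, each spectral interval misses $v_a$ with probability at most $3\delta$. If also $d_\nu\le r$ and $nr\le S$, then*
$$\mathbb E\,\frac1m\sum_{a\in U}W_a^2\le\frac C{\delta^2}\Big(\frac rt+\frac Sn\sqrt{\frac rN}+\frac S{n^2}\Big).$$

Both propositions are proved in Appendix A. Algorithm 1 places the estimators inside a standard elimination scheme (Even-Dar et al., 2006).

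---

**Algorithm 1: Elimination with sampled marginals**

**Parameters:** $J=\lceil\log_{4/3}K\rceil+1$; $\delta=1/(100J^2)$; $L$, the least odd integer above $4\log(KT^2)$; $\Gamma=6LJ\lceil\log_2T\rceil$.

Split the offline samples of each action $a$ into $\Gamma$ blocks of size $\lfloor n_a/\Gamma\rfloor$, and set $\mathcal A_1=\mathcal A$. For phases $\ell=1,2,\dots$, until round $T$:

1. Set $t=2^\ell$ and perform $L$ independent *sweeps*. A sweep starts from $\mathcal V=\mathcal A_\ell$ and repeats the following step until $\mathcal V$ is empty.
   - Let $U$ consist of the $\lceil|\mathcal V|/2\rceil$ actions of $\mathcal V$ with the largest $n_a$. Put $n=\lfloor\min_{a\in U}n_a/\Gamma\rfloor$.
   - Run the direct estimator on $U$. If $n\ge1$, take $n$ samples from each of six fresh blocks per action. Use one block for the matching estimator, and the other five for the spectral estimators with $r=1,2,4,\ldots\le|U|$.
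   - Give each $a\in U$ the shortest of these intervals and $[0,1]$.
   - Record the intervals of the $\lceil|U|/2\rceil$ actions whose intervals are shortest, and remove those actions from $\mathcal V$.
2. For each $a\in\mathcal A_\ell$, let $v_a^-$ and $v_a^+$ be the medians of its $L$ recorded lower and upper endpoints.
3. Set $\mathcal A_{\ell+1}=\{a\in\mathcal A_\ell:v_a^+\ge\max_{b\in\mathcal A_\ell}v_b^-\}$.

---

The algorithm uses a number of arithmetic operations polynomial in $K$, $T$ and $\sum_an_a$. Its guarantee implies the upper bound in Theorem 3.2. It also extends the instance-dependent bound of Liu et al. (2024) to sampled marginals. See Appendix B for the proof.

**Theorem 3.7.** *For $\nu\in\mathcal E_\star(d)$ with smallest positive gap $\Delta_{\min}$, Algorithm 1 satisfies both $\mathbb E[\mathrm{Reg}(T)]\le C\sqrt{k_\star T}\log^7(KT)$ and $\mathbb E[\mathrm{Reg}(T)]=\tilde O(k_\star/\Delta_{\min})$.*

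### 3.2 Lower Bounds

The lower bound in Theorem 3.2 follows from the next result. Both are proved in Appendix C.

**Theorem 3.8.** *Let $3\le d\le S$ and $20d\le k\le T$. Suppose that some $k$ actions have at most $n$ offline samples each. Then every algorithm has worst-case expected regret at least $c\sqrt{kT}$ over:*

1. *$\mathcal E_{\rm rank}(2)$, if $nk\le T$;*
2. *$\mathcal E_{\rm cap}(3)$, if $T<nk\le S/600$;*
3. *$\mathcal E_{\rm rank}(d)$, if $T<nk\le\min\{S,(dS^2T^2)^{1/3}\}/600$.*

In parts 2 and 3, one action is slightly tilted toward a hidden set of rewarding contexts. In part 2 every other action has a decoy tilt of its own, which makes the rank large. Under a rank constraint there are too few decoys, and collisions within the samples of the tilted action could expose it. We mask these collisions by splitting the actions into $d-2$ groups, each with its own random set of frequent contexts. Each set is observed by one group only, so it can be small and still remain mostly unknown. This produces the factor $d^{1/3}$ in the threshold.

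## 4 The Pareto Regret Frontier with Sampled Marginals

Call $(R_1,R_2)$ *realizable* if one algorithm has expected regret at most $R_1$ on $\mathcal E_\star(d)$ and at most $R_2$ on all environments. For known marginals, Liu et al. (2024) showed that the optimal tradeoff is $R_1R_2\approx KT$. Sampling preserves this curve and determines where it ends.

**Theorem 4.1.** *Let $3\le d\le\min\{K,S\}$ and $T\ge K$.*

1. *Upper bound: If $R_1\ge\sqrt{k_\star T}$, $\sqrt{KT}\le R_2\le T$ and $R_1R_2\ge KT$, then $(\tilde O(R_1),\tilde O(R_2))$ is realizable.*
2. *Lower bound: Every realizable pair has $R_1\ge c\sqrt{k_\star T}$ and $R_2\ge c\sqrt{KT}$. Moreover, $R_2\ge cT$ or $R_1R_2\ge cKT$.*

See Appendix B.3 for the proof.

## 5 Limits of Approximate Marginals

Marginals $q$ and $\tilde q$ are *$\varepsilon$-close* if $\max_a\|q_a-\tilde q_a\|_1\le\varepsilon$. Given an $\varepsilon$-close family of rank $d$, the algorithm of Liu et al. (2024, Theorem 5.5) pays an additional $\tilde O(\varepsilon\sqrt d\,T)$. Those authors relate the factor $\sqrt d$ to the fact that their algorithm discards the observed contexts. For large context spaces, the factor is necessary regardless.

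**Theorem 5.1.** *Let $p$ be prime, $2\le\rho<p$, $d=p^2$, $K=p^{\rho+1}$, $T\ge20$ and $S=100dT^2$. There is a family $\tilde q$ of rank at most $d$ with the following property. For every $\varepsilon>0$ and every algorithm given $\tilde q$ and no offline samples, some conditionally benign environment with marginals $\varepsilon$-close to $\tilde q$ has*
$$\mathbb E[\mathrm{Reg}(T)]\ge c\min\big\{\varepsilon\sqrt d\,T/\rho,\ \sqrt{KT},\ T\big\}.$$

The analogous phenomenon for linear bandits, where no context is observed, is due to Du et al. (2020) and Lattimore et al. (2020). See Appendix C.4 for the proof.

## 6 Conclusions and Discussions

The value of reward-free data in causal bandits is governed by one threshold. Actions whose samples total less than it behave, in the worst case, like unrelated arms, and all remaining actions together cost as much as $d$ arms. For low-rank marginals the threshold grows only as $S^{2/3}$, which is too little data to estimate the marginals.

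We have not optimized the logarithmic factors, and our lower bound does not cover rank two. We have also assumed that the sample sizes are fixed in advance. A learner who can direct a simulator adaptively may do better, and its minimax regret remains open.

## References

- Abouei, A. M., Shahverdikondori, M., Emamjomeh, E., and Kiyavash, N. (2026). Best arm identification with unknown post-action context distribution. arXiv:2611.33024.
- Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*
- Awerbuch, B. and Kleinberg, R. (2008). Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*
- Batu, T., Fortnow, L., Rubinfeld, R., Smith, W., and White, P. (2013). Testing closeness of discrete distributions. *J. ACM.*
- Bilodeau, B., Wang, L., and Roy, D. M. (2022). Adaptively exploiting d-separators with causal bandits. *NeurIPS.*
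- Chan, S.-O., Diakonikolas, I., Valiant, G., and Valiant, P. (2014). Optimal algorithms for testing closeness of discrete distributions. *SODA.*
- Diakonikolas, I. and Kane, D. (2016). A new approach for testing properties of discrete distributions. *FOCS.*
- Drazkowski, H., Lee, W.-C., Orabona, F., and Seldin, Y. (2026). Best-of-both-worlds causal bandits with mediator feedback. arXiv:2612.48989.
- Du, S., Kakade, S., Wang, R., and Yang, L. (2020). Is a good representation sufficient for sample efficient reinforcement learning? *ICLR.*
- Eldowa, K., Cesa-Bianchi, N., Metelli, A. M., and Restelli, M. (2024). Information capacity regret bounds for bandits with mediator feedback. arXiv:2402.10282.
- Even-Dar, E., Mannor, S., and Mansour, Y. (2006). Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR.*
- Gerber, P. R. and Polyanskiy, Y. (2024). Likelihood-free hypothesis testing. *IEEE Trans. Inf. Theory.*
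- Horvitz, D. and Thompson, D. (1952). A generalization of sampling without replacement from a finite universe. *JASA.*
- Lattimore, F., Lattimore, T., and Reid, M. (2016). Causal bandits: Learning good interventions via causal inference. *NeurIPS.*
- Lattimore, T., Szepesvári, C., and Weisz, G. (2020). Learning with good feature representations in bandits and in RL with a generative model. *ICML.*
- Levi, R., Ron, D., and Rubinfeld, R. (2013). Testing properties of collections of distributions. *Theory of Computing.*
- Liu, Z., Attias, I., and Roy, D. M. (2024). Causal bandits: The Pareto optimal frontier of adaptivity, a reduction to linear bandits, and limitations around unknown marginals. *ICML*; arXiv:2407.00950.
- Lu, Y., Meisami, A., Tewari, A., and Yan, W. (2020). Regret analysis of bandit problems with causal background knowledge. *UAI.*
- McMahan, H. B. and Streeter, M. (2009). Tighter bounds for multi-armed bandits with expert advice. *COLT.*
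- Neyman, J. (1938). Contribution to the theory of sampling human populations. *JASA.*
- Nisan, N. and Wigderson, A. (1994). Hardness vs randomness. *J. Comput. Syst. Sci.*
- Yabe, A., Hatano, D., Sumita, H., Ito, S., Kakimura, N., Fukunaga, T., and Kawarabayashi, K. (2018). Causal bandits with propagating inference. *ICML.*

## A Analysis of the Estimators

### A.1 Preliminaries

The first lemma is known (see, e.g., Drazkowski et al., 2026). Its proof uses a barycentric spanner (Awerbuch and Kleinberg, 2008).

**Lemma A.1.** $\kappa_\nu\le\sum_z\max_aq_a(z)\le d_\nu$.

*Proof.* Each ratio in the definition of $\kappa_\nu$ is at most $\max_aq_a(z)$. Among the marginals, choose a basis $q_{b_1},\dots,q_{b_{d_\nu}}$ of maximal volume. By Cramer's rule, every $q_a$ has coefficients in $[-1,1]$ in this basis. Hence $\max_aq_a(z)\le\sum_iq_{b_i}(z)$. Sum over $z$. ∎

**Lemma A.2.** *If $X$ is a sum of independent Bernoulli variables and $\mathbb EX=\lambda>0$, then*
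$$\mathbb E\frac1{1+X}\le\frac1\lambda,\qquad \mathbb E\frac1{(1+X)^2}\le\frac2{\lambda^2},\qquad \mathbb E\frac1{2+X}\le\frac1{1+\lambda}.$$

*Proof.* Write $X=\sum_iX_i$. For $f$ nonincreasing on the positive integers,
$$\mathbb E[Xf(X);X\ge1]=\sum_i\mathbb EX_i\cdot\mathbb Ef(X-X_i+1)\ge\lambda\,\mathbb Ef(X+1).$$
The choice $f(x)=1/x$ gives the first bound. The choice $f(x)=1/(x(x+1))$ then gives $\mathbb E[1/((X+1)(X+2))]\le\lambda^{-2}$, which implies the second. The choice $f(x)=1/(x+1)$ gives $\lambda\mathbb E\frac1{2+X}\le1-\mathbb E\frac1{1+X}\le1-\mathbb E\frac1{2+X}$, which is the third. ∎

**Lemma A.3.** *Let $\hat f,\hat g\in\mathbb R^{\mathcal Z}$ be independent, with means $f,g$. Suppose their covariance matrices are at most $\operatorname{diag}(\alpha)/n$ and $\operatorname{diag}(\beta)/n$ in the semidefinite order. For fixed weights $w$,*
$$\operatorname{Var}\Big(\sum_zw_z\hat f_z\hat g_z\Big)\le\frac1n\sum_zw_z^2(\alpha_zg_z^2+\beta_zf_z^2)+\frac1{n^2}\sum_zw_z^2\alpha_z\beta_z.$$

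*Proof.* Put $D=\operatorname{diag}(w)$. The centered statistic is the sum of the three uncorrelated terms $(\hat f-f)^\top Dg$, $f^\top D(\hat g-g)$ and $(\hat f-f)^\top D(\hat g-g)$. The variances of the first two give the first sum. The third has variance $\operatorname{tr}(D\operatorname{Cov}(\hat f)D\operatorname{Cov}(\hat g))$, which is monotone in each covariance. ∎

The empirical distribution of $n$ draws from $q_a$ has covariance at most $\operatorname{diag}(q_a)/n$. Below, sums over actions range over $U$, and $\bar q=\frac1m\sum_aq_a$. By the definition of capacity,
$$\sum_z\frac{\sum_aq_a(z)^2}{m\bar q(z)}\le\kappa_\nu.\tag{1}$$

### A.2 Proof of Proposition 3.5

Attach to each offline sample a hidden reward drawn from its conditional law. Whichever cells are selected, the completed table has independent entries, with law $\nu_a$ in row $a$. The table is therefore independent of $I_1,\dots,I_t$.

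Given the table, $\hat v_a$ is an average of $t$ independent terms. Each has second moment at most $V_a$ and mean
$$\tilde v_a=\sum_{\text{cells }e}\frac{M_{aZ_e}}{nM_{Z_e}}Y_e.$$
The coefficients in this sum are at most $1/n$ and add up to one. Given the contexts, $\tilde v_a$ thus has variance at most $1/(4n)$. Since the environment is conditionally benign, its conditional mean is $\sum_zM_{az}\mu(z)/n$. This in turn has mean $v_a$ and variance at most $1/(4n)$. So $\mathbb E(\tilde v_a-v_a)^2\le1/n$, and two applications of Chebyshev's inequality prove the first claim.

For the second claim, fix $a,z$ and put $\lambda=nm\bar q(z)$. Summing over ordered pairs of cells in row $a$ gives
$$\mathbb E\frac{M_{az}(M_{az}-1)}{M_z}=n(n-1)q_a(z)^2\,\mathbb E\frac1{2+X},$$
where $X$ counts $z$ in the other cells. We have $1+\mathbb EX=1+\lambda-2q_a(z)\ge\lambda-q_a(z)\ge\lambda(n-1)/n$. By Lemma A.2, the display is at most $n^2q_a(z)^2/\lambda$. (For $n=1$ it is zero.) Since $\sum_aM_{az}/M_z\le1$, inequality (1) gives
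$$\mathbb E\frac1m\sum_aV_a=\frac1n\sum_{z,a}\mathbb E\frac{M_{az}^2}{M_z}\le\frac Sn+\kappa_\nu.$$
Finally, $W_a^2\le\frac2\delta(V_a/t+1/n)$. ∎

### A.3 Proof of Proposition 3.6

**Validity.** Condition on blocks 0, 1 and 2, which fixes $\omega$ and $P$. Fix $a$, with $x$ and $y$ as in step 3, and define
$$\Phi_a=\sum_z\omega_zq_x(z)^2,\qquad\Psi_a=\sum_z\omega_z^2q_y(z)^2,\qquad\tau_a=\sqrt{\Psi_a}/n.$$
The estimate $\hat v_a$ has mean $(Pv)_a$ and variance at most $m\sum_bP_{ab}^2/t=mP_{aa}/t$. Since $\sum_z1/\omega_z=S+N\le2S$, Cauchy–Schwarz gives
$$|v_a-(Pv)_a|=|\langle q_x,\mu\rangle|\le\|q_x\|_1\le\sqrt{2S\Phi_a}.$$
It therefore suffices to show that $\Phi_a\le\bar\Phi_a$ with probability at least $1-2\delta$.

The statistics $\hat\Phi_a$ and $\hat\Psi_a$ are unbiased for $\Phi_a$ and $\Psi_a$. As $y_b\le1$, both $\hat q^i_x$ and $\hat q^i_y$ have covariance at most $\operatorname{diag}(q_y)/n$ for $i=3,4$. Also $\omega_z\le1$ and $\omega_zq_y(z)\le n\tau_a$. Lemma A.3 now gives
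$$\operatorname{Var}\hat\Phi_a\le2\tau_a\Phi_a+\tau_a^2,\qquad\operatorname{Var}\hat\Psi_a\le2\tau_a\Psi_a+\tau_a^2.\tag{2}$$
For $\tau,h\ge0$ we have $\sqrt{(2\tau h+\tau^2)/\delta}\le h/2+2\tau/\delta$. By Chebyshev's inequality, with probability at least $1-2\delta$,
$$\Phi_a\le2\hat\Phi_a+4\tau_a/\delta,\qquad\Psi_a\le2\hat\Psi_a+4\tau_a/\delta.$$
The second inequality implies $\sqrt{\Psi_a}\le\sqrt{2\hat\Psi_a}+4/(n\delta)$. Substituting this into the first gives $\Phi_a\le\bar\Phi_a$.

**Width.** Now assume $d_\nu\le r$ and $nr\le S$. Then $\kappa_\nu\le r$ and $nr\le N$.

Retain each sample of block 0 independently with probability $N/(nm)$, and let $X_z$ be the retained count of $z$. Then $\omega_z=1/(1+\mathbb E[X_z\mid\text{block }0])$ and $\mathbb EX_z=N\bar q(z)$. Jensen's inequality and Lemma A.2 give
$$\mathbb E\omega_z^2\le\min\Big\{\frac1{N\bar q(z)},\ \frac2{N^2\bar q(z)^2}\Big\}.\tag{3}$$
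Let $G_{ab}=\sum_z\omega_zq_a(z)q_b(z)$. Symmetrization does not increase the Frobenius error, so Lemma A.3, (1) and (3) give
$$\mathbb E\|\hat G-G\|_F^2\le\sum_z\mathbb E\omega_z^2\Big(\frac{2m}n\bar q(z)\sum_bq_b(z)^2+\frac{m^2}{n^2}\bar q(z)^2\Big)\le\frac{4m^2r}{nN^2}+\frac{m^2}{n^2N}\le\frac{5m^2}{n^2N}.$$
The matrix $G$ has rank at most $r$. Let $P^*$ be a rank-$r$ orthogonal projection with $P^*G=G$. Since $P$ maximizes $\langle\cdot,\hat G\rangle$ over rank-$r$ orthogonal projections,
$$\sum_a\Phi_a=\langle I-P,G\rangle=\langle P^*-P,G\rangle\le\langle P^*-P,G-\hat G\rangle\le\sqrt{2r}\,\|\hat G-G\|_F.$$
Therefore $\mathbb E\frac1m\sum_a\Phi_a\le\frac1n\sqrt{10r/N}$.

Every row and column of $I-P$ has norm at most one. Hence $q_y(z)^2\le\sum_by_bq_b(z)^2$ for each $a$, and summing over $a$ gives $\sum_a\Psi_a\le\sum_{b,z}\omega_z^2q_b(z)^2$. By (1) and (3), the expectation of this is at most $mr/N$. Therefore $\mathbb E\frac1m\sum_a\tau_a\le\frac1n\sqrt{r/N}$.

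Given blocks 0, 1 and 2, inequality (2) yields $\mathbb E|\hat\Phi_a|\le\Phi_a+\tau_a$, and Jensen's inequality yields $\mathbb E\sqrt{\hat\Psi_a}\le n\tau_a$. Combining these bounds,
$$\mathbb E\frac1m\sum_a\bar\Phi_a\le\frac C{\delta^2}\Big(\frac1n\sqrt{\frac rN}+\frac1{n^2}\Big).$$
The claim follows because $\sum_aP_{aa}=r$. ∎

## B Regret Analysis

Fix $\nu\in\mathcal E_\star(d)$, and write $B=B_\star=T+B_0$.

### B.1 One Step of a Sweep

**Lemma B.1.** *Consider a step with $t\le T$, and let $W_a$ be the half-width of the shortest interval of $a\in U$. Conditionally on the past,*
$$\mathbb E\frac1m\sum_{a\in U}W_a^2\le\frac{C\,\Gamma k_\star}{\delta^2t}.$$

*Proof.* We first bound the left side by
$$\frac C{\delta^2t}\Big(d+\min\Big\{m,\frac B{n+1}\Big\}\Big).\tag{4}$$
The direct and trivial intervals give $W_a^2\le\delta^{-1}\min\{m/t,1\}$. Since $B\ge T\ge t$, this proves (4) if $n=0$, $m\le2d$, $m\le B/n$ or $T\le B/n$. Assume that none of these holds. It then suffices to prove the bound $C\delta^{-2}(d+B/n)/t$.

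Proposition 3.5 gives the bound $2\delta^{-1}(d+(S+T)/n)/t$. This is enough if $B_0=S$ or $S\le2dn$.

In the remaining case, $\star=\mathrm{rank}$ and $B_0=(dS^2T^2)^{1/3}<S$, so $S>dT^2$. Let $r$ be the power of two in $[d,2d)$. Then $r\le m$ and $nr\le S$, so Proposition 3.6 applies. We have $N=\min\{nm,S\}\ge B_0$, $B_0^2\ge ST^2$ and $B_0<nT$. Hence
$$\frac Sn\sqrt{\frac rN}\le\frac{\sqrt2\,B_0}{nT},\qquad\frac S{n^2}\le\Big(\frac{B_0}{nT}\Big)^2\le\frac{B_0}{nT}.$$
This proves (4).

Now consider $\mathcal V\setminus U$ together with the least-sampled action of $U$. These are at least $m$ actions, each with fewer than $\Gamma(n+1)$ offline samples. So $u(B)\ge\min\{m,\lfloor B/(\Gamma(n+1))\rfloor\}$, and $\min\{m,B/(n+1)\}\le\Gamma(u(B)+1)$. Substitute this into (4). ∎

### B.2 Proof of Theorem 3.7

Each step removes at least a quarter of $\mathcal V$, so a sweep has at most $J$ steps. Phase $\ell$ lasts between $2^\ell$ and $2LJ2^\ell$ rounds. At most $\lceil\log_2T\rceil$ phases begin, so $\Gamma$ blocks suffice. For the analysis, run every phase with $2^\ell\le T$ to completion.

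Fix such a phase, an action $a\in\mathcal A_\ell$ and a sweep. A step uses at most $J$ trial ranks. The probability that some interval computed for $a$ during the sweep misses $v_a$ is therefore at most $J(3+3J)\delta\le0.06$.

By Lemma B.1 and Markov's inequality, with probability at least $1-J\delta\ge0.99$, every step has $\frac1m\sum_bW_b^2\le C\Gamma k_\star/(\delta^32^\ell)$. A recorded squared half-width is at most twice this average. So with probability at least $0.9$, the interval recorded for $a$ contains $v_a$ and has half-width at most
$$w_\ell=C\sqrt{\Gamma k_\star/(\delta^32^\ell)}.$$
The sweeps are independent given $\mathcal A_\ell$. By Hoeffding's inequality, a majority of them have this property except with probability $e^{-0.32L}\le1/(KT^2)$. Hence, with probability at least $1-1/T$,
$$v_a-2w_\ell\le v_a^-\le v_a\le v_a^+\le v_a+2w_\ell$$
for all these phases and all active actions.

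On this event no optimal action is eliminated, and every action in $\mathcal A_{\ell+1}$ has gap at most $4w_\ell$. Taking $C\ge1$ ensures $w_0\ge1$. Thus
$$\mathbb E[\mathrm{Reg}(T)]\le1+\sum_{\ell\le\lceil\log_2T\rceil}8LJ2^\ell w_{\ell-1}\le CLJ\sqrt{\Gamma k_\star T/\delta^3}\le C\sqrt{k_\star T}\log^7(KT).$$
Only phases with $4w_{\ell-1}\ge\Delta_{\min}$ incur regret on the same event. Restricting the sum to them gives $CLJ\Gamma k_\star/(\delta^3\Delta_{\min})$. ∎

### B.3 Proof of Theorem 4.1

**Upper bound.** First run ordinary elimination on the rewards. In stage $i$, play each surviving action $O(4^i\log T)$ times to estimate its mean within $2^{-i}$. Discard the actions whose estimates are more than $2^{1-i}$ below the best. Stop once $2^{-i}\le R_2/T$.

With probability at least $1-1/T$, an optimal action survives, all survivors have gap $O(R_2/T)$, and stage $i$ costs $O(K2^i\log T)$. The total cost is $\tilde O(KT/R_2)$, and $KT/R_2\le\min\{R_1,R_2\}$.

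Then run Algorithm 1 on the survivors. In any environment this adds $O(R_2)$. The survivors are independent of the offline samples, and removing actions does not increase the rank, the capacity or $u(B)$. On $\mathcal E_\star(d)$, Theorem 3.7 therefore bounds the additional regret by $\tilde O(\sqrt{k_\star T})$.

**Lower bound.** Since $k_\star\le2K\le2T$, the bound on $R_1$ is Theorem 3.2. The bound on $R_2$ is the classical one recalled in Appendix C.1. For the product, the proof of Liu et al. (2024, Theorem 3.7) exhibits one known family of marginals, of rank two, with the following property. Regret at most $R_2\le cT$ on all environments with these marginals forces regret at least $cKT/R_2$ on a conditionally benign one. Known marginals allow a learner to generate offline samples, so their bound applies here. ∎

## C Proofs of Lower Bounds

### C.1 Preliminaries

We use the classical fact that a Bernoulli bandit with $d\ge2$ arms has minimax regret at least $c\sqrt{T\min\{d,T\}}$ (Auer et al., 2002). We also use that a random sign with mean $\beta$ has KL divergence at most $\beta^2$ from a fair sign.

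For $20\le k\le T$, put
$$\gamma=\tfrac1{20}\sqrt{k/T},\qquad t_0=\lfloor10T/k\rfloor,$$
so that $t_0\le T/2$ and $t_0\gamma^2\le0.025$. Let $\mathbb T_j$ be the number of plays of action $j$. Each construction below specifies a null prior on environments, and for each $j\in[k]$ an alternative prior. We write $\mathbb P_0$ and $\mathbb P_j$ for the resulting laws.

**Lemma C.1.** *Let $E\subseteq\{\mathbb T_j\le t_0\}$ have $\mathbb P_0(E)\ge0.8$. Suppose that, under both laws, $E$ is decided by the same randomized function of data $D$, and that $\mathrm{KL}(\mathbb P_j^D\|\mathbb P_0^D)\le0.03$. Then $\mathbb P_j(E)\ge0.67$. If also, with $\mathbb P_j$-probability at least $0.99$, every action other than $j$ has gap at least $\Delta$, then $\mathbb E_j[\mathrm{Reg}(T)]\ge\Delta T/4$.*

*Proof.* Pinsker's inequality gives the first claim. On $E$, at least $T/2$ rounds are spent on other actions. ∎

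### C.2 Proof of Theorem 3.8

Call the $k$ given actions $1,\dots,k$, and give each exactly $n$ samples. Every other action always produces a fixed context with reward zero, so its samples are uninformative. A sample is *labeled* if its reward is revealed.

**Part 1.** Use two contexts $0,1$, with $Y=Z$. Under $\mathbb P_0$, the $k$ actions have mean $1/2$. Under $\mathbb P_j$, action $j$ instead has mean $(1+\gamma)/2$. By Markov's inequality, some $j$ has $\mathbb P_0(\mathbb T_j\le t_0)\ge0.9$. This event is a randomized function of $n+t_0\le11T/k$ samples of action $j$, whose divergence is at most $11/400$. Apply Lemma C.1.

For the other two parts, put $s=\lfloor(S-1)/2\rfloor\ge S/4$, so that $nk\le s/150$. Apart from the zero-reward context, a context is a pair $(x,\xi)$ of a *location* $x\in[s]$ and a *sign* $\xi\in\{\pm1\}$. The reward is $Y=\mathbb I\{\xi=\sigma_x\}$ for a hidden vector $\sigma\in\{\pm1\}^s$. A label thus reveals $\sigma$ at one location.

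**Part 2.** Draw $\sigma^0,\dots,\sigma^k$ independently and uniformly, and let $q_a(x,\xi)=(1+\gamma\xi\sigma^a_x)/(2s)$ for $a\in[k]$. Under $\mathbb P_j$, for $0\le j\le k$, take $\sigma=\sigma^j$. By Lemma A.1, the capacity is at most $2+\gamma\le3$.

For $j\ge1$ and $a\in[k]$, we have $v_a=\frac12+\frac\gamma{2s}\langle\sigma^a,\sigma^j\rangle$ under $\mathbb P_j$. By Hoeffding's inequality, all actions other than $j$ have gap at least $\gamma/4$, except with probability $ke^{-s/8}\le0.01$.

Choose $j$ with $\mathbb P_0(\mathbb T_j\le t_0)\ge0.9$. This event can be simulated from the following data:

- the vectors $\sigma^a$ for $a\notin\{0,j\}$;
- $T$ uniform locations, with $\sigma$ revealed at each;
- $t_0$ labeled and $n$ unlabeled samples of action $j$.

Let $R$ be the set of locations at which $\sigma$ is revealed, so $|R|\le2T$. Given the locations, $\sigma_R$ and the signs of the samples of $j$ have the same marginal laws under $\mathbb P_j$ and $\mathbb P_0$. Under $\mathbb P_0$ they are independent. The divergence is therefore their conditional mutual information under $\mathbb P_j$. Only samples located in $R$ contribute, and comparison with fair signs bounds each contribution by $\gamma^2$. The divergence is at most $\gamma^2(t_0+2nT/s)\le0.03$. Apply Lemma C.1.

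**Part 3.**

*The environments.* Put $g=d-2\ge d/3$. Split $[k]$ into $g$ groups, each of size at most $2k/g$. Let $h=\lceil66nk/g\rceil$, so that $gh\le67nk\le s/2$. Draw $\sigma$ uniformly, and draw independent uniform $h$-subsets $H_1,\dots,H_g$ of $[s]$.

Under $\mathbb P_0$, a sample from an action in group $i$ is *heavy* or *light*, with equal probability. Its location is uniform on $H_i$ if it is heavy, and uniform on $[s]$ if it is light. Its sign is fair. All $k$ actions have mean $1/2$.

Under $\mathbb P_j$, only action $j$ changes. Let $H$ be the set of its group, and let $F$ be the complement of the union of the other $g-1$ sets. A light sample of $j$ is independently *marked* with probability $\gamma$. A marked sample at a location $x\in F$ has sign $\sigma_x$, and all other signs are fair. Since $|F|\ge s/2$, we have $v_j\ge1/2+\gamma/8$. There are at most $g+2=d$ distinct marginals, so every such environment lies in $\mathcal E_{\rm rank}(d)$.

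*Removing adaptivity.* Let $\mathbb T'_j$ be the number of plays of the group of $j$. Averaged over $j\in[k]$, $\mathbb E_0\mathbb T_j$ is at most $T/k$ and $\mathbb E_0\mathbb T'_j$ is at most $2T/g$. Put $t_1=\min\{T,\lfloor20T/g\rfloor\}$. By Markov's inequality, for some $j$ the event
$$E=\{\mathbb T_j\le t_0,\ \mathbb T'_j\le t_1\}$$
has $\mathbb P_0(E)\ge0.8$. Fix this $j$, and let $D$ consist of:

- the sets of the other groups, and $\sigma$ outside $F$;
- $T$ labeled locations uniform on $[s]$;
- $t_1$ labeled and $\lfloor2nk/g\rfloor$ unlabeled locations uniform on $H$, which we also call heavy;
- $t_0$ labeled and $n$ unlabeled samples of action $j$.

These data suffice to simulate the offline samples and the interaction until $E$ fails. To produce a sample of another action in $[k]$, toss its heavy/light coin and its fair sign. If it is heavy and belongs to another group, generate it from the first item. If it is light and unlabeled, draw its location directly. Otherwise, take the next location from the appropriate list.

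Let $R$ be the set of labeled locations in $D$. Then $|R|\le3T$. Since $T\le nk$ and $g\le k$, the number of heavy samples in $D$ is at most
$$t_1+2nk/g+t_0+n\le33nk/g\le h/2.\tag{5}$$

*The chain rule.* Let $\mathcal G$ be generated by the other groups' sets, all locations in $D$, and $\sigma$ on $R\cup F^c$. These have the same law under $\mathbb P_0$ and $\mathbb P_j$. The rest of $D$ consists of the signs of the samples $(x_i,\xi_i)$ of action $j$. Under $\mathbb P_0$, these signs are fair and independent of each other and of $\mathcal G$.

Let $\mathcal G_i$ be generated by $\mathcal G$ and $\xi_1,\dots,\xi_{i-1}$, and put $\beta_i=\mathbb E_j[\xi_i\mid\mathcal G_i]$. Given that sample $i$ is light, its mark is independent of $\mathcal G_i$ and $\sigma$. Therefore
$$\mathrm{KL}(\mathbb P_j^D\|\mathbb P_0^D)\le\sum_i\mathbb E_j\beta_i^2,\qquad\beta_i=\gamma\,\mathbb I\{x_i\in F\}\,\mathbb E_j\big[\mathbb I\{i\text{ light}\}\sigma_{x_i}\mid\mathcal G_i\big].$$

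The labeled samples contribute at most $t_0\gamma^2$. For an unlabeled sample, Jensen's inequality gives
$$\mathbb E_j[\beta_i^2;x_i\in R]\le\gamma^2\,\mathbb P_j(i\text{ light},\,x_i\in R)\le\frac{3T\gamma^2}{2s},$$
because a light location is uniform and independent of $R$.

*Collisions.* It remains to treat unlabeled samples with $x_i\in F\setminus R$. Let $\mathcal C_i$ be the set of earlier unlabeled samples of $j$ at location $x_i$. Given $\mathcal G_i$ and all types and marks, $\sigma_{x_i}$ is a fair sign unless some member of $\mathcal C_i$ is marked. Hence
$$|\beta_i|\le\gamma\sum_{i'\in\mathcal C_i}\pi_{ii'},\qquad\pi_{ii'}=\mathbb P_j(i\text{ light},\ i'\text{ marked}\mid\mathcal G_i).\tag{6}$$
We claim that
$$\pi_{ii'}\le4\gamma h/s\qquad\text{for }i'\in\mathcal C_i.\tag{7}$$

To prove this, condition further on $\sigma$ and on the types and marks of all samples other than $i,i'$, but not on $H$. Compare the configuration "$i$ light, $i'$ marked" with the configuration "both heavy". Passing from the first to the second changes three factors in the joint probability of the configuration and the observations.

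- The prior probability changes from $\gamma/4$ to $1/4$.
- The probability of the observed sign $\xi_{i'}$ changes from at most $1$ to $1/2$.
- The probability of the locations is multiplied by at least $s/(2h)$.

For the last item, note that $M$ heavy samples fall at prescribed locations, $M'$ of them distinct, with probability $h^{-M}\prod_{l=0}^{M'-1}\frac{h-l}{s-l}$. By (5), adding two heavy samples at one common location multiplies this by at least $h^{-2}\cdot h/(2s)$. As light samples, the two contributed the factor $s^{-2}$.

The second configuration is thus at least $s/(4\gamma h)$ times as probable as the first. Averaging over the extra conditioning proves (7).

Now square (6) and apply (7) to one of the two factors. Since $\mathcal C_i$ is $\mathcal G_i$-measurable,
$$\mathbb E_j[\beta_i^2;x_i\in F\setminus R]\le\frac{4\gamma^3h}s\sum_{i'}\mathbb E_j\big[\,|\mathcal C_i|\,;\ i\text{ light},\ i'\text{ marked},\ x_{i'}=x_i\big],$$
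where the sum is over earlier unlabeled samples. Each event on the right has probability $\gamma/(4s)$. Given that event, the common location is uniform and independent of all other locations, so $|\mathcal C_i|$ has conditional mean at most $1+n/s\le2$. The display is therefore at most $2n\gamma^4h/s^2$.

*Conclusion.* Summing the three contributions,
$$\mathrm{KL}(\mathbb P_j^D\|\mathbb P_0^D)\le t_0\gamma^2+\frac{3nT\gamma^2}{2s}+\frac{2n^2\gamma^4h}{s^2}\le0.025+\frac{3nk}{800s}+\frac{134\,(nk)^3}{400^2\,gs^2T^2}.$$
We have $nk\le s/150$, $gs^2\ge dS^2/48$ and $(nk)^3\le dS^2T^2/600^3$. The total is therefore below $0.03$. Lemma C.1 gives expected regret at least $\gamma T/32=\sqrt{kT}/640$. ∎

### C.3 Proof of the Lower Bound in Theorem 3.2

Let $d$ actions produce distinct deterministic contexts, and let all other actions copy the first. This is a $d$-armed bandit in which offline samples are uninformative. So the minimax regret is at least $c\sqrt{T\min\{d,T\}}$.

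Write $B_\star=T+B_0$, $u=u(B_\star)$ and $k=\lfloor\min\{u,T\}/2400\rfloor$. If $k<20d$, then $\min\{k_\star,T\}\le C\min\{d,T\}$, and we are done.

Otherwise $\min\{k_\star,T\}\le Ck$. Among the $u$ actions in the definition of $u(B_\star)$, at least half have at most $n=\lfloor2B_\star/u\rfloor$ samples. Moreover,
$$nk\le B_\star/1200\le\max\{T,B_0\}/600.$$
Thus either $nk\le T$ or $T<nk\le B_0/600$. Theorem 3.8 applies in both cases. ∎

### C.4 Proof of Theorem 5.1

We use the polynomial set system of Nisan and Wigderson (1994). The actions are the polynomials over $\mathbb F_p$ of degree at most $\rho$. The graph of each has $p$ points, and two distinct graphs share at most $\rho$. Put $M=100T^2$ and $\mathcal Z=\mathbb F_p^2\times[M]$. Call the $M$ contexts above a point its *cell*. Let $\tilde q_a$ be uniform on the cells of the graph of $a$. This family has rank at most $p^2$.

Put $k=\min\{K,T\}\ge20$ and $\Delta=\min\{\varepsilon p/(4\rho),\gamma/2\}$. In each cell, a uniformly random half of the contexts are *high*, with Bernoulli reward of mean $3/4$. The rest have mean $1/4$. Under $\mathbb P_0$, the marginals are $\tilde q$.

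Under $\mathbb P_j$, add $\Delta$ to all mean rewards in the cells of $j$. When another action enters one of these cells, let it choose the high half with probability $1/2-2\Delta$, and then choose uniformly within the selected half. Its mean reward in that cell remains $1/2$, and its marginal moves by at most $4\Delta\rho/p\le\varepsilon$ in $\ell_1$. Action $j$ keeps its marginal and has mean $1/2+\Delta$.

Some context is repeated with probability at most $T^2/M=0.01$. The positions within each cell are uniformly permuted. So, until a repeat occurs, the interaction can be coupled with an ideal one that reports the cell, the reward and a uniformly random unused position in that cell.

In the ideal interaction, $\mathbb P_0$ and $\mathbb P_j$ differ only in the rewards of $j$. Choose $j$ with $\mathbb P_0(\mathbb T_j\le t_0)\ge0.9$ there. The first $t_0$ rewards of $j$ have divergence at most $4\Delta^2t_0\le0.025$. By Lemma C.1 and the coupling, $\mathbb P_j(\mathbb T_j\le t_0)\ge0.66$ in the real interaction. The expected regret is therefore at least $\Delta T/4$, which is the claimed bound. ∎
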